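# Make-Whole Payments and the Cost of Linear Prices in Large Random Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

When preferences are not convex, a market with linear prices and voluntary participation may have to reimburse some traders' losses or give up surplus. We find the trade-off between the two in large random markets. The number of goods is fixed, $n$ agents independently draw finite menus of all-or-nothing packages from a regular density, limiting prices are positive, and buyers and sellers overlap at the margin. Let $M$ be the least make-whole payment that supports an efficient allocation and $G$ the duality gap. If make-whole payments are capped at $B\le M$, the least deadweight loss is $(\sqrt M-\sqrt B)^2/(1-M/G)$, up to an error that is $o(M)$ in probability. Asymptotically, banning the payments destroys between one and two dollars of surplus per dollar of payments avoided. In this model we obtain the exact asymptotic loss, of order $\log^2 n/n$, of the two maximum surplus mechanisms described by Milgrom and Watt. With probability tending to one, no agent in these mechanisms gains more than $O(\log^2 n/n)$ by reporting another menu of bounded packages.

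**Keywords:** Linear prices, Make-whole payments, Market design, Non-convexity, Rationing

**JEL Codes:** D44, D45, D47, D61

## 1 Introduction

An exchange that accepts all-or-nothing orders must decide what to do when the efficient allocation includes an order that loses money at the posted prices. It can execute the order and reimburse the loss with a *make-whole payment*, as electricity markets in the United States do. Or it can choose a less efficient allocation in which no executed order loses money, as the European day-ahead auction does.

Milgrom and Watt (2021, Section 4.5) describe two mechanisms of the second kind. Both maximize surplus subject to individual rationality and budget balance at linear prices. In one, buyers and sellers face separate price vectors. In the other, buyers pay $1+\alpha$ times the sellers' prices. Milgrom and Watt show that the deadweight loss of each stays bounded as the market grows. They then set both aside, in part because the mechanisms ration agents and so may invite misreporting.

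We ask how much surplus these mechanisms could recover if they were allowed a limited amount of make-whole payments. Let $D(B)$ be the least deadweight loss when the payments may total at most $B$, and let $M$ be the least cap that permits full efficiency. Let $G$ be the gap between the surplus of the convexified economy and that of the actual one.

We study economies with a fixed number of goods in which $n$ agents independently draw finite menus of packages. We assume that menus have a regular density, that limiting prices are positive, and that some range of packages is marginal for both buyers and sellers. Theorem 1 shows that $M$ and $G$ are of order $\log^2 n/n$ and that, to first order and in probability,

$$D(B)=\frac{(\sqrt M-\sqrt B)^2}{1-M/G}\qquad(0\le B\le M).$$

The distribution of preferences, the number of goods and the choice between the two pricing rules enter only through $M$ and $G$.

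The limit of $M/G$ is at most one half, so a ban on make-whole payments asymptotically costs between $M$ and $2M$ in surplus. The first dollars are much the most productive: a cap of $M/4$ recovers three quarters of the loss. Setting $B=0$ replaces the constant bound of Milgrom and Watt, in these economies, by an exact asymptotic formula that tends to zero.

Theorem 2 shows that rationing does little harm to incentives in the same economies. If reported packages are bounded and the cap is $O(\log^2n/n)$, then with probability tending to one no agent gains more than $O(\log^2 n/n)$ by misreporting. Milgrom and Watt obtain losses and gains from misreporting of order $n^{-1+\varepsilon}$, in expectation, from a different mechanism that requires convex buyers. Here neither side is convex.

### 1.1 An example

No such formula holds market by market. Suppose that one seller can make two units of a single good, or none, at total cost 20. There are three buyers, described in Table 1, where $x,y>0$ and $x+y<9$.

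| Buyer | 1 | 2 | 3 |
|---|---|---|---|
| Order size | 1 | 1 | 2 |
| Total value | $19$ | $10-x$ | $29-x-y$ |

Table 1: All-or-nothing orders

It is efficient to serve buyers 1 and 2. Buyer 2 contributes at most $10-x$ net of any reimbursement, so the buyers' price must be at least $10+x$ to cover the seller's cost. Buyer 2 must then be reimbursed at least $2x$. Prices of $10+x$ for buyers and $10$ for the seller attain this bound, so $M=2x$.

Under any smaller cap, the best alternative is to serve buyer 3. Thus $D(B)=y$ for all $B<2x$. The trade-off is a single step, and $D(0)/M$ can be any positive number. The smooth curve of Theorem 1 arises because a large market offers many nearly efficient allocations.

### 1.2 Related literature

The closest work is Milgrom and Watt (2021), whose markup construction is developed further in Milgrom and Watt (2025). They attribute the two-vector mechanism to Bichler, Fux and Goeree (2018), who find by analysis and simulation that the losses from linear prices shrink in larger markets.

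A second literature studies side payments in electricity markets. Van Vyve (2011) places the American and European designs in a common framework. Gribik, Hogan and Pope (2007) choose prices to minimize lost opportunity costs, whose minimum is the duality gap. Bichler, Knörr and Maldonado (2023) and Ahunbay, Bichler and Knörr (2023) design prices with small make-whole payments for an efficient allocation. Hübner (2026) bounds the distribution of the duality gap in random markets with both convex and non-convex bids. We know of no earlier asymptotic formula for $M$ or $D(B)$.

Our methods draw on the theory of random integer programs. Integrality gap bounds of order $\log^2 n/n$ appear in Lueker (1982), Dyer and Frieze (1989) and Borst, Dadush and Mikulincer (2023). From them we take the idea of repairing an imbalance with variables of small reduced cost. Goldberg and Marchetti-Spaccamela (1984) and Dey, Dubey and Molinaro (2021) count nearly optimal solutions. Counting by independent random choices is standard for integer partitions (Fristedt, 1993), and treating subset sums as nearly independent is the random cost heuristic of Mertens (2000).

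The asymptotics of $G$ belong to that line of work, and we derive them only because we need the benchmark. Our contribution concerns $D$, $M$ and incentives, for which the admissible allocations depend on prices that the mechanism itself chooses.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathrm{vol}$ for Lebesgue measure, and $u^+=\max(u,0)$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. The symbols $O_P$ and $o_P$ denote orders in probability. Positive constants $c,C$ do not depend on $n$ and may change between uses. Logarithms are natural, and

$$t=\log n,\qquad \tau=t/n,\qquad \ell=t^2/n.$$

## 2 Model and preliminaries

### 2.1 Model

There are $L$ goods and $n$ agents with quasilinear preferences. Agent $i$ has a **menu** of options $(a_{ij},v_{ij})\in\mathbb R^L\times\mathbb R$, $j=0,\dots,J$, each consisting of a net trade and its value. Option $0$ is $(0,0)$. A buyer's trades and values are nonnegative. A seller's are nonpositive, being minus its outputs and costs.

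An **allocation** $\omega$ assigns each agent an option $(a_i(\omega),v_i(\omega))$ from its menu. Let $X$ be total purchases and $Y$ total sales, so that $X-Y=\sum_i a_i(\omega)$. The allocation is **feasible** if $X\le Y$. Its **surplus** is $\mathcal S(\omega)=\sum_i v_i(\omega)$, and $\mathcal S^*$ is the largest feasible surplus.

For $p\in\mathbb R^L_+$, let $\hat u_i(p)=\max_j(v_{ij}-p\cdot a_{ij})$ and $\Phi(p)=\sum_i\hat u_i(p)$. The **rationed surplus** of Milgrom and Watt is

$$\mathcal R(p,\omega)=\sum_i\big[\hat u_i(p)-v_i(\omega)+p\cdot a_i(\omega)\big].$$

It satisfies

$$\Phi(p)-\mathcal S(\omega)=\mathcal R(p,\omega)+p\cdot(Y-X).\tag{1}$$

Their Bound-Form First Welfare Theorem says that the right side bounds the deadweight loss of a feasible $\omega$. The least value of this bound, over prices and feasible allocations, is the **duality gap**

$$G=\min_{p\ge0}\Phi(p)-\mathcal S^*.$$

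### 2.2 Random economies

Fix $L$ and $J$. Agents are independent and identically distributed, and each is a buyer or a seller with positive probability.

**Assumption 1** (Diffuse menus). *Conditional on the agent's side, $(a_{ij},v_{ij})_{j=1}^J$ has a bounded, compactly supported density on $\mathbb R^{J(L+1)}$. The density is Lipschitz in the values, uniformly in the trades.*

**Assumption 2** (Positive limiting prices). *There is a strictly positive price vector $p^*$ at which an agent's expected optimal trade is zero.*

Let $Q$ be expected purchases per agent at $p^*$.

At a price $p$, let $j<j'$ be the labels of an agent's two best options. Its **marginal trade** is $q=a_{ij'}-a_{ij}$, and its **marginal payoff** is $s=v_{ij'}-v_{ij}-p\cdot q$. Its **kind** $k$ is $N$ if it is a buyer and $j=0$, $F$ if it is a seller and $j=0$, and $I$ if $j\ge1$. Agents of kinds $N$ and $F$ are deciding whether to trade, while those of kind $I$ are choosing between packages.

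Write $x=(k,q)$, with integration in $x$ including the sum over kinds. Let $f_p(x,s)$ be the density of $(x,s)$, in the version given in Appendix A. Define

$$\lambda(x)=f_{p^*}(x,0),\qquad \Lambda=\int\lambda(x)\,dx.$$

**Assumption 3** (Two-sided margin). *There is a ball $\mathcal K$, of radius $\rho>0$ and centered at a positive multiple of $Q$, on which $\lambda(N,q)$ and $\lambda(F,-q)$ are bounded away from zero.*

In words, packages resembling the average purchase are marginal on both sides of the market.

## 3 Side payments, inefficiency and incentives

### 3.1 Maximum surplus mechanisms

A price pair $P=(p_N,p_F)\in\mathbb R^{2L}_+$ specifies prices for buyers and for sellers. We consider two regimes. Under **anonymous pricing**, every pair is admissible. Under **$\alpha$-pricing**, a pair is admissible if $p_N=(1+\alpha)p_F$ for some $\alpha>0$.

Writing $p_i$ for the price that agent $i$ faces, total **make-whole payments** are

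$$W(P,\omega)=\sum_i\big(p_i\cdot a_i(\omega)-v_i(\omega)\big)^+.$$

An admissible pair **supports** a feasible allocation if its net revenue covers these payments:

$$p_N\cdot X-p_F\cdot Y\ge W(P,\omega).\tag{2}$$

**Definition 3.1.** The **maximum surplus mechanism with cap $B\ge0$** chooses an allocation of greatest surplus among those supported by some $P$ with $W(P,\omega)\le B$. It settles at any such $P$ and reimburses all losses. Its deadweight loss is $D(B)=\mathcal S^*-\mathcal S(\omega)$. We set $M=\inf\{B:D(B)=0\}$.

No trade always qualifies, so the mechanism is well defined. It is individually rational and weakly budget-balanced. At $B=0$, the two regimes give the two mechanisms of Milgrom and Watt (2021, Section 4.5), with each agent assigned an option from its menu.

### 3.2 The trade-off

One further parameter is needed. Define

$$h(u)=\int_{-\infty}^u\log(1+e^y)\,dy,$$

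so that $h(-\infty)=0$ and $h(0)=\pi^2/12$. For a price shift $\delta=(\delta_N,\delta_F)\in\mathbb R^{2L}$, let $u_\delta(k,q)=\delta_k\cdot q$ if $k\in\{N,F\}$, and let $u_\delta(I,q)=-\infty$. The relevant shifts form the cone

$$\mathcal C=\begin{cases}\{\delta:(\delta_N-\delta_F)\cdot Q\ge0\}&\text{under anonymous pricing,}\\ \{\delta:\delta_N=\delta_F\}&\text{under $\alpha$-pricing.}\end{cases}$$

Set

$$H(\delta)=\int h(u_\delta(x))\lambda(x)\,dx,\qquad H^*=\min_{\delta\in\mathcal C}H(\delta),\qquad \Gamma=\frac{\pi^2\Lambda}{6},\qquad\theta=\frac{H^*}{\Gamma}.$$

Before stating the theorem, we give the intuition. A nearly efficient allocation must leave almost nothing unsold. To clear $L$ markets to within about $1/n$, the operator needs about $n^L$ candidate allocations. It obtains them by reversing the choices of nearly indifferent agents, which creates rationed surplus. A cap on make-whole payments removes some candidates, so the operator must ration agents who care more. When a cap $b\ell$ binds, the number of candidates with rationed surplus at most $E\ell$, at the best prices, is roughly $n$ raised to the power

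$$2\sqrt{(\Gamma-H^*)(E-b)}+2\sqrt{H^*b}.$$

Setting this exponent equal to $L$ suggests the following result, which is proved in Appendix B.1.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $g=3L^2/(2\pi^2\Lambda)$. In either pricing regime, $0<\theta\le\frac12$ and*

$$G=(g+o_P(1))\frac{\log^2n}{n},\qquad M=(\theta g+o_P(1))\frac{\log^2n}{n}.$$

*Moreover,*

$$\sup_{B\ge0}\left|D(B)-\frac{\big((\sqrt M-\sqrt B)^+\big)^2}{1-M/G}\right|=o_P\!\left(\frac{\log^2n}{n}\right).$$

Substituting $B=0$ and $B=\phi M$ gives the next statement.

**Corollary 1.** *Under Assumptions 1–3, in either regime,*

$$D(0)=\left(\frac{\theta}{1-\theta}\cdot\frac{3L^2}{2\pi^2\Lambda}+o_P(1)\right)\frac{\log^2n}{n}.$$

*For every $\phi\in[0,1]$, the following limits hold in probability:*

$$\frac{D(0)}{M}\to\frac1{1-\theta}\in(1,2],\qquad \frac{M}{D(0)}+\frac MG\to1,\qquad\frac{D(\phi M)}{D(0)}\to(1-\sqrt\phi)^2.$$

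A second price vector can therefore improve on a scalar markup only in the leading constant. Also, the best bound on $D(0)$ that the Bound-Form First Welfare Theorem can give is $G+D(0)$. This overstates the loss by a factor tending to $1/\theta\ge2$.

The value $\theta=\frac12$ is attained. Let $J=1$, let the two sides be equally likely, and let packages be uniform on $[1,2]^L$. Let the value or cost of a package be the sum of its coordinates plus independent noise with density $(1-|y|)^+$. The assumptions hold with $p^*=(1,\dots,1)$ and $\Lambda=1$. The gradient of the convex function $H$ at zero is a positive multiple of $(Q,-Q)$, so zero minimizes $H$ on either cone. In this market $D(0)$, $G$ and $2M$ are asymptotically equal.

### 3.3 Incentives

Suppose each agent may report any menu for its own side, with trades in a fixed bounded set containing all true trades. The mechanism and its reimbursements use the reports. A trade $a$ outside an agent's true menu is valued by free disposal: it is worth the largest $v_{ij}$ with $a_{ij}\le a$, or $-\infty$ if there is none. The next theorem is proved in Appendix B.2.

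**Theorem 2.** *Suppose Assumptions 1–3 hold. Fix $b\ge0$ and use the cap $b\log^2n/n$ in either regime. There is a constant $C$ such that, w.h.p., no agent can gain more than $C\log^2n/n$ from any permitted misreport when the others are truthful. This holds however the mechanism selects among optimal allocations and supporting prices.*

The deviating agent may know all the other menus. The bound holds because the rest of the market can absorb any bounded change in its trade at small cost and almost unchanged prices.

*Remark.* Assumption 1 excludes convex bidders, as well as packages confined to a lattice or to a subset of the goods. The theorems make no claim about those markets, about expected losses, or about computation. The limits average over about $\log n$ agents, so convergence of the ratios may be slow.

## A The market near its clearing price

### A.1 Consequences of the assumptions

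Fix a side and labels $j<j'$. Change variables from values to payoffs $s_l=v_{il}-p\cdot a_{il}$, with $s_0=0$, and then from $(a_{ij'},s_{j'})$ to $(q,s)$. Both changes have unit Jacobian. Integrate the menu density over the remaining variables, on the region where all other payoffs are below $\min(s_j,s_j+s)$. Summing over labels and averaging over sides gives $f_p$.

Near $(p^*,0)$, the integrand has bounded support and changes by $O(|s|+|p-p^*|)$. The region of integration changes by volume $O(|s|)$. Hence $\lambda$ is bounded with bounded support, and

$$|f_p(x,s)-\lambda(x)|\le C(|s|+|p-p^*|).\tag{3}$$

Partition $\mathcal K$ into finitely many **cells** of positive volume and diameter at most $\rho/8$. A **class** is the set of $(N,q)$, or the set of $(F,-q)$, with $q$ in one cell. Let $\mu Q$ be the center of $\mathcal K$, and put $c_1=\rho/(2\mu)$. We claim that

$$(\delta_N-\delta_F)\cdot Q'\ge0\ \text{ and }\ |Q'-Q|\le c_1\quad\Longrightarrow\quad u_\delta\ge\rho|\delta|/8\text{ on some class.}\tag{4}$$

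Indeed,

$$\sup_{q\in\mathcal K}\delta_N\cdot q+\sup_{q\in\mathcal K}(-\delta_F\cdot q)=\mu(\delta_N-\delta_F)\cdot Q+\rho(|\delta_N|+|\delta_F|)\ge\rho|\delta|/2.$$

One supremum is at least $\rho|\delta|/4$, and a cell whose closure contains its maximizer gives (4).

By (4), $H(\delta)\to\infty$ as $|\delta|\to\infty$ in $\mathcal C$. So $H$ has a minimizer $\delta^*$ on $\mathcal C$, and $0<H^*\le H(0)\le\Gamma/2$. This proves that $0<\theta\le\frac12$.

The cone is invariant under positive scaling and under adding the same vector to $\delta_N$ and $\delta_F$. The corresponding first-order conditions are

$$\int u_{\delta^*}\,h'(u_{\delta^*})\,\lambda\,dx=0,\qquad\int q\,h'(u_{\delta^*})\,\lambda\,dx=0.\tag{5}$$

Here and below, terms containing $h$ or $h'$ are zero for kind $I$.

### A.2 Reduction to a Poisson process

Let $\hat p$ minimize $\Phi$ on $\mathbb R^L_+$, and let $\bar p$ be a nearest point of the grid $n^{-1}\mathbb Z^L$, both chosen measurably. Let $Z(p)$ be the sum of the optimal trades at $p$. Almost surely these trades are unique at $p^*$ and at every grid point.

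The **window** at $p$ consists of the agents with $|s|\le t^3/n$. Record each as a point $(x_i,r_i)$, where $r_i=s_i/\tau$, and call the resulting set $\Pi_p$. Put $\Pi=\Pi_{\bar p}$ and $\xi=Z(\bar p)$. Let $\Pi^0$ be a Poisson process with intensity $t\lambda(x)\,dx\,dr$ on $|r|\le t^2$.

**Lemma 1.**

*(a) We have $|\bar p-p^*|=O_P(n^{-1/2})$, $\xi=O_P(1)$ and $\Phi(\bar p)-\Phi(\hat p)=O_P(1/n)$. W.h.p., no agent in the window at $\bar p$ has a third-best payoff within $2t^3/n$ of its best.*

*(b) Let $E_n$ be measurable sets such that, for every $R$,*

$$\mathbb E\,\mathrm{vol}\{y:|y|\le R,\ (\Pi^0,y)\in E_n\}\to0.$$

*Then $\Pr((\Pi,\xi)\in E_n)\to0$. In particular, any property that holds w.h.p. for $\Pi^0$ holds w.h.p. for $\Pi$.*

*Proof.* We first locate $\hat p$. Let $\omega^0$ assign the optimal options at $p^*$. For $|\eta|=T/\sqrt n$,

$$\Phi(p^*+\eta)-\Phi(p^*)=\mathcal R(p^*+\eta,\omega^0)-\eta\cdot Z(p^*).$$

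On some cell, $\eta\cdot q$ has constant sign and absolute value at least $\rho|\eta|/2$. Consider the agents of kind $N$ at $p^*$ with $q$ in that cell, $s$ of that sign and $|s|\le\rho|\eta|/4$. Each contributes at least $\rho|\eta|/4$ to $\mathcal R$. By (3), w.h.p. there are at least $cn|\eta|$ such agents for every cell and sign.

Thus $\mathcal R\ge cT^2$ for all these $\eta$, with $c$ independent of $T$. Since $\mathbb E|Z(p^*)|^2\le Cn$, the displayed difference is positive on the whole sphere except with probability $O(T^{-2})+o(1)$. Convexity gives $|\hat p-p^*|=O_P(n^{-1/2})$.

Now fix a grid point $p$ within $T/\sqrt n$ of $p^*$. If $\bar p=p$, then $\hat p$ is an interior minimizer, so convex combinations of the agents' optimal trades at $\hat p$ sum to zero. An agent with $|s|>C/n$ at $p$ has the same unique optimum at $\hat p$. Hence $|Z(p)|\le CN_p$, where $N_p$ counts the agents with $|s|\le C/n$ at $p$. This count is determined by $\Pi_p$ and is binomial with bounded mean.

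Condition on the identities and menus $\mathcal W_p$ of the window agents, and on which other agents trade at $p$. By (3) and Assumption 3, an agent trades and lies outside the window with probability at least $c$. So these other traders number at least $cn/2$, except with exponentially small probability. Their trades are conditionally independent, with uniformly bounded densities.

We use the following bound of Bobkov and Chistyakov (2014). A sum of $k$ independent vectors in $\mathbb R^L$, each with density at most $C_0$, has density at most $c_LC_0k^{-L/2}$, where $c_L$ depends only on $L$. The conditional density of $Z(p)$ is therefore at most $Cn^{-L/2}$.

There are $O(T^Ln^{L/2})$ grid points under consideration. Summing over them gives, for any measurable sets $\mathcal E_p$,

$$\begin{aligned}&\Pr\big(|\bar p-p^*|\le T/\sqrt n,\ (\mathcal W_{\bar p},\xi)\in\mathcal E_{\bar p}\big)\\&\qquad\le C_T\max_p\mathbb E\,\mathrm{vol}\{y:|y|\le CN_p,\ (\mathcal W_p,y)\in\mathcal E_p\}+o(1).\end{aligned}\tag{6}$$

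Apply (6) to the event $|y|>R$. All moments of $N_p$ are bounded, so $\xi=O_P(1)$. Since $-\xi$ is a subgradient of $\Phi$ at $\bar p$, we get $\Phi(\bar p)-\Phi(\hat p)\le|\xi||\bar p-\hat p|=O_P(1/n)$.

We may now restrict (6) to $|y|\le R$. At a fixed price, the probability that some agent has three payoffs within $2t^3/n$ of one another is $O(t^6/n)$. This completes (a).

Finally, $\Pi_p$ is within total variation $O(t^6/n)$ of a Poisson process with the same mean measure, by the Poisson approximation to the binomial. By (3), that process is within $O(t^3n^{-1/2})$ of $\Pi^0$. Substituting in (6), and then letting $R$ and $T$ grow, proves (b). □

### A.3 Allocations and prices in local coordinates

Let $\Delta(\omega)=\Phi(\bar p)-\mathcal S(\omega)$. A **configuration** $z\in\{0,1\}^\Pi$ defines an allocation $\omega_z$. Each window agent receives option $j'$ if $z_i=1$ and option $j$ if $z_i=0$. Every other agent receives its optimum at $\bar p$. By (1) and Lemma 1(a), w.h.p. every feasible allocation with $\Delta\le t^3/n$ has this form.

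Define

$$e(z)=\frac1t\sum_i(r_i^+-z_ir_i),\qquad w_\delta(z)=\frac1t\sum_i z_i\big(u_\delta(x_i)-r_i\big)^+,\qquad A(z)=\sum_i\big(z_i-\mathbf 1\{r_i>0\}\big)q_i.$$

Let $\bar w_\delta$ be $w_\delta$ with $u_\delta$ replaced by $u_\delta+t^{-1/2}$. The same definitions apply to $\Pi^0$. For the price pair $P=(\bar p+\tau\delta_N,\bar p+\tau\delta_F)$,

$$\mathcal R(\bar p,\omega_z)=\ell e(z),\qquad X-Y=\xi+A(z),\qquad W(P,\omega_z)\ge\ell w_\delta(z).\tag{7}$$

W.h.p. the last inequality is an equality for $\delta$ in any fixed bounded set. The reason is that traders outside the window, and window agents of kind $I$, have payoffs above $t^3/n$ at $\bar p$.

W.h.p., an agent whose option in some $\omega_z$ differs from its optimum at $p^*$ has $|s|\le n^{-1/3}$ at $p^*$. There are $O_P(n^{2/3})$ such agents, so

$$\max_z|X(\omega_z)/n-Q|=O_P(n^{-1/3}).\tag{8}$$

**Lemma 2.** *Fix $C_0$. The following statements hold w.h.p.*

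*(a) If $e(z)+w_\delta(z)\le C_0$ and $\delta$ satisfies the hypothesis of (4) for some $Q'$, then $|\delta|\le C$. This remains true after deleting any one point of $\Pi$.*

*(b) Uniformly over $z$ with $e(z)\le C_0$ and $\delta$ in a given bounded set, $w_\delta(z)$ is bounded and Lipschitz in $\delta$, and $\bar w_\delta(z)=w_\delta(z)+O(t^{-1/2})$.*

*(c) For a given $\delta\in\mathcal C$, the pair*

$$P^\delta=\big((1+1/n)(\bar p+\tau\delta_N),\ \bar p+\tau\delta_F\big)$$

*is admissible and supports every feasible $\omega_z$ with $\Delta(\omega_z)\le C_0\ell$. It requires payments $W\le\ell\bar w_\delta(z)$.*

*Proof.* (a) Fix $R$. By Lemma 1(b), w.h.p. each class has at least $cRt$ points with $r\in[R,2R]$, even after a deletion. If $\rho|\delta|/8\ge3R$, each such point in the class supplied by (4) contributes at least $R/t$ to $e$ or to $w_\delta$. Then $e+w_\delta\ge cR^2$, which exceeds $C_0$ for large $R$.

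(b) For $R\ge1$, at most $te(z)$ points have $z_i=1$ and $r_i<-R$. W.h.p. only $O(t)$ points have $|r_i|\le R$. So only $O(t)$ terms of $w_\delta$ or $\bar w_\delta$ can be nonzero as $\delta$ ranges over the bounded set. Together with $w_0\le e$, this gives the claims.

(c) Admissibility follows from the definition of $\mathcal C$ and the positivity of $p^*$. The pair $P^\delta$ corresponds to the shift $\delta+O(1/t)$, so $W\le\ell\bar w_\delta(z)=O(\ell)$. By (1), $|Y-X|=O(\ell)$. By (8), net revenue is

$$\tau(\delta_N-\delta_F)\cdot X+\frac{(\bar p+\tau\delta_N)\cdot X}{n}-p_F\cdot(Y-X)\ \ge\ p^*\cdot Q-o_P(1).$$

Assumption 3 implies $p^*\cdot Q>0$, so (2) holds. □

## B Proofs omitted from the main text

### B.1 Proof of Theorem 1

Lemma 3 restricts the combinations of rationed surplus and payments that a nearly efficient allocation can have. Lemma 4 constructs allocations that attain these limits. For $\beta,\gamma>0$, set

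$$\Psi(\beta,\gamma,\delta)=\frac\Gamma\beta-\Big(\frac1\beta-\frac1\gamma\Big)H(\beta\delta).$$

**Lemma 3.** *Fix $\beta,\gamma,\varepsilon>0$ and $\delta$. W.h.p., every feasible $\omega_z$ with $\Delta(\omega_z)\le t^3/n$ satisfies*

$$\beta e(z)+(\gamma-\beta)w_\delta(z)\ge L-\Psi(\beta,\gamma,\delta)-\varepsilon.\tag{9}$$

*Proof.* Write $u=u_\delta(x)$ and $\chi(x,r)=\beta r-(\gamma-\beta)(u-r)^+$. On $\Pi^0$,

$$\sum_z n^{-\beta e(z)-(\gamma-\beta)w_\delta(z)}=\exp\sum_i\psi(x_i,r_i),\qquad\psi=\log(1+e^\chi)-\beta r^+.$$

The function $\psi$ is bounded and decays exponentially in $|r|$. We have $\chi=\beta r$ for $r\ge u$, and $\chi=\beta u+\gamma(r-u)$ for $r<u$. Therefore

$$\int_{\mathbb R}\psi\,dr=\frac{\pi^2}{6\beta}-\frac{h(\beta u)}\beta+\frac{h(\beta u)}\gamma.$$

It follows that $\sum_i\psi(x_i,r_i)$ has mean $t\Psi+o(1)$ and variance $O(t)$. The sum over configurations is thus $n^{\Psi+o_P(1)}$.

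Each configuration violating (9) contributes at least $n^{\Psi-L+\varepsilon}$ to that sum. Hence w.h.p. at most $n^{L-\varepsilon/2}$ configurations violate (9). The set of $y$ within $Ct^3/n$ of $-A(z)$ for one of them has volume $o_P(1)$. By Lemma 1(b), w.h.p. no violating configuration of $\Pi$ has $|\xi+A(z)|\le Ct^3/n$. But (1) and (7) give that inequality for every feasible $\omega_z$ with $\Delta\le t^3/n$. □

In the next lemma, $1/\infty=0$.

**Lemma 4.** *Let $0<\beta<\infty$ and $\beta\le\gamma\le\infty$ satisfy*

$$\frac{2(\Gamma-H^*)}\beta+\frac{2H^*}\gamma>L.\tag{10}$$

*Put $\delta=\delta^*/\beta$ and fix $\varepsilon>0$. Call $y$ reachable if some configuration $z$ satisfies*

$$y+A(z)\in[-1/n,0]^L,\qquad e(z)\le\frac{\Gamma-H^*}{\beta^2}+\frac{H^*}{\gamma^2}+\varepsilon,\qquad\bar w_\delta(z)\le(1+\varepsilon)\frac{H^*}{\gamma^2}.$$

*Then the probability that $y$ is reachable in $\Pi^0$ tends to one, uniformly over $y$ in any bounded set.*

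*Proof.* **Step 1: a random configuration.** Call a point *central* if $|r|\le t^{1/4}$. At central points, independently set $z_i=1$ with probability $\nu=e^\chi/(1+e^\chi)$, where $\chi$ is as in Lemma 3 but with $u=u_\delta(x)+t^{-1/2}$. If $\gamma=\infty$, this means $\nu=0$ for $r<u$ and $\chi=\beta r$ otherwise. At all other points, set $z_i=\mathbf 1\{r_i>0\}$. Let $\mathsf P(z)$ be the probability of $z$ given the points.

Put $\kappa=1/\beta-1/\gamma$. Splitting at $r=u$ and integrating by parts gives the following identities, with $h$ and $h'$ evaluated at $\beta u$:

$$\begin{aligned}
\int(\nu-\mathbf 1\{r>0\})\,dr&=-\kappa h',\\
\int\nu\,(u-r)^+\,dr&=h/\gamma^2,\\
\int(r^+-r\nu)\,dr&=\frac{\pi^2}{6\beta^2}-\Big(\frac1{\beta^2}-\frac1{\gamma^2}\Big)h+\kappa uh',\\
-\int\big[\nu\log\nu+(1-\nu)\log(1-\nu)\big]\,dr&=\frac{\pi^2}{3\beta}-2\kappa h+\kappa\beta uh'.
\end{aligned}$$

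The quantities $A(z)$, $t\bar w_\delta(z)$, $te(z)$ and $-\log\mathsf P(z)$ are sums over a marked Poisson process. Each has variance $O(t)$, because the second moments of the summands decay exponentially in $|r|$. By the identities and (5), their means are, up to $O(t^{1/2})$, equal to $t$ times

$$0,\qquad\frac{H^*}{\gamma^2},\qquad\frac{\Gamma-H^*}{\beta^2}+\frac{H^*}{\gamma^2},\qquad\frac{2(\Gamma-H^*)}\beta+\frac{2H^*}\gamma,$$

respectively. When $\gamma=\infty$, $\bar w_\delta(z)$ is exactly zero for large $n$.

Among the configurations that can be drawn, call $z$ *good* if it meets the lemma's bounds on $e$ and $\bar w_\delta$ with $\varepsilon/2$ in place of $\varepsilon$, and also has $|A(z)|\le t^{2/3}$ and $\mathsf P(z)\le n^{-L}$. By Chebyshev's inequality and (10), the random configuration is good w.h.p. So w.h.p. over the central points, the good configurations have total probability at least $\frac12$.

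**Step 2: good configurations cover a set of appreciable volume.** Define

$$\varphi(y)=n^L\sum_{z\text{ good}}\mathsf P(z)\,\mathbf 1\{y\in A(z)+[0,1/n]^L\},\qquad U=\{\varphi>0\}.$$

W.h.p., $\int\varphi\ge\frac12$. If $z,z'$ are independent draws given the points, then

$$\mathbb E\int\varphi^2\le1+n^L\Pr\big(z\ne z',\ A(z)-A(z')\in[-1/n,1/n]^L\big).$$

Condition on the number of central points, and take a union bound over an index $i$ with $z_i\ne z_i'$. Given the other points and their marks, the event requires $q_i$ or $-q_i$ to lie in a specified cube of side $2/n$. This has probability $O(n^{-L})$, since $\lambda$ is bounded. The expected number of central points is $O(t^{5/4})$, so $\mathbb E\int\varphi^2=O(t^{5/4})$.

Thus $\int\varphi^2\le t^2$ w.h.p., and the Cauchy–Schwarz inequality gives $\mathrm{vol}(U)\ge1/(4t^2)$. The set $U$ lies within $O(t^{2/3})$ of the origin. Its intersection $U'$ with some ball of radius $\rho$, centered at a point $y_0=O(t^{2/3})$, therefore has volume at least $ct^{-L-2}$. It remains to use noncentral points to shift $A$ by a vector in $-y-U'$.

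**Step 3: moving close to the target.** Consider the points with $t^{1/4}<r\le t^{1/4}+1$, which are independent of the central points. By Assumption 3 and thinning, w.h.p. we can form $\lfloor ct\rfloor$ disjoint pairs of them, each with one point of kind $N$ and one of kind $F$, whose packages are independent and uniform on $\mathcal K$.

*Rejecting* a pair means setting both coordinates of $z$ to zero. This adds $O(t^{-3/4})$ to $e$ and does not raise $\bar w_\delta$. It shifts $A$ by the difference of the two packages. These shifts are independent, with a common bounded continuous density that is positive on the open ball of radius $2\rho$ about zero.

Examine the first half of the pairs in order. Reject a pair if doing so brings the cumulative shift at least $\rho/2$ closer to $-y-y_0$. Stop when the distance is at most $\rho$.

Before stopping, each pair is rejected with conditional probability at least $c$. Indeed, it suffices that its shift lie within $\rho/4$ of the vector of length $3\rho/4$ pointing toward the target. So w.h.p. the process stops, after $O(t^{2/3})$ rejections, at a cumulative shift $T_1$ for which

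$$V=-y-U'-T_1$$

lies in the closed ball of radius $2\rho$ about zero.

**Step 4: hitting the target.** From the second half of the pairs, form $L+3$ groups of equal size $k=\Theta(t)$. Let $\mathcal N$ count the ways to select one pair from each group so that the shifts sum to a point of $V$. The density of such a sum is bounded below on the ball containing $V$. Conditional on the earlier steps,

$$\mathbb E\mathcal N\ge ck^{L+3}\mathrm{vol}(V)\ge ct.$$

Disjoint selections are independent. Each of two distinct selections contains a pair that the other does not, so both succeed with probability at most $C\,\mathrm{vol}(V)^2$. At most $(L+3)k^{2L+5}$ ordered pairs of selections overlap. Therefore

$$\frac{\operatorname{Var}\mathcal N}{(\mathbb E\mathcal N)^2}\le\frac1{\mathbb E\mathcal N}+\frac Ck\to0.$$

So w.h.p. some selection succeeds, and we reject its pairs. The total shift $T$ then satisfies $-y-T\in U$. Equivalently, $y+A(z)+T\in[-1/n,0]^L$ for some good $z$. All the rejections together add $O(t^{2/3}t^{-3/4})=o(1)$ to $e$. Every estimate was uniform over bounded $y$. □

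*Proof of Theorem 1.* The bounds on $\theta$ were proved in Appendix A.1. Put $\beta_0=2\Gamma/L$ and $m=\theta g$. Then $g=\Gamma/\beta_0^2$ and $m=H^*/\beta_0^2$. For $b\in[0,m]$, define

$$\zeta=\sqrt{b/m},\qquad\beta=\beta_0\frac{1-\theta}{1-\theta\zeta},\qquad\gamma=\frac{\beta_0}\zeta,\qquad d(b)=\frac{(\sqrt m-\sqrt b)^2}{1-\theta}.$$

Then $\beta\le\gamma$, and substitution gives

$$\frac{2(\Gamma-H^*)}\beta+\frac{2H^*}\gamma=L,\qquad\frac{H^*}{\gamma^2}=b,\qquad\frac{\Gamma-H^*}{\beta^2}+\frac{H^*}{\gamma^2}=g+d(b).\tag{11}$$

**Upper bound.** Decrease $\beta$ slightly. If $b>0$, also increase $\gamma$ by an amount small enough that (10) holds. Apply Lemma 4 with $\varepsilon$ so small that its bound on $\bar w_\delta$ is at most $b$.

By Lemma 1(b), $\xi$ is reachable in $\Pi$ w.h.p. The resulting allocation is feasible and leaves $O(1/n)$ unsold. By Lemma 2(c), it is supported with $W\le b\ell$. The perturbations were arbitrarily small, so (1) and (7) show that the allocation $\omega^b$ chosen under the cap $b\ell$ satisfies

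$$\Delta(\omega^b)\le\big(g+d(b)+o_P(1)\big)\ell.\tag{12}$$

**The efficient allocation.** Taking $b=m$ shows that an efficient allocation has $\Delta\le(g+o_P(1))\ell$. So w.h.p. it equals $\omega_{z^*}$ for some $z^*$. Lemma 3 with $\beta=\gamma=\beta_0$ gives $e(z^*)\ge g-o_P(1)$. Since $\ell e\le\Delta$, both $e(z^*)$ and $\Delta(\omega_{z^*})/\ell$ converge to $g$. Lemma 1(a) now gives $G/\ell\to g$.

Apply Lemma 3 again, with $\beta=\beta_0$, $\gamma=\beta_0-\eta$ and $\delta=\delta^*/\beta_0$, for small $\eta>0$. Since $\beta_0g=\Gamma/\beta_0=L/2$, it yields

$$w_\delta(z^*)\le\frac{H^*}{\beta_0(\beta_0-\eta)}+o_P(1).$$

Letting $\eta\to0$ and using Lemma 2(b) and (c), we obtain

$$M\le(m+o_P(1))\ell.\tag{13}$$

**Lower bound.** Fix $0<b<m$, with $\beta,\gamma$ as in (11). By (12), w.h.p. $\omega^b=\omega_z$ with $e(z)$ bounded. Write its supporting prices as $(\bar p+\tau\delta_N,\bar p+\tau\delta_F)$. Then $w_\delta(z)\le b$ by (7). Condition (2) implies

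$$(p_N-p_F)\cdot X\ge p_F\cdot(Y-X)\ge0.$$

Hence (8) and Lemma 2(a) give $|\delta|\le C$.

Under anonymous pricing, (8) also shows that $\delta$ is within $o_P(1)$ of $\mathcal C$. Under $\alpha$-pricing, $\delta_N\ge\delta_F$ coordinatewise, so replacing $\delta_N$ by $\delta_F$ puts $\delta$ in $\mathcal C$ without raising $w_\delta(z)$. In either case, Lemma 2(b) shows that for each $\varepsilon>0$ there is a fixed finite subset of $\mathcal C$ that w.h.p. contains some $\delta'$ with $w_{\delta'}(z)\le b+\varepsilon$.

Apply Lemma 3 to every member of this finite set. Since $\beta\le\gamma$ and $H(\beta\delta')\ge H^*$, (11) gives

$$L-\Psi(\beta,\gamma,\delta')\ge\frac{\Gamma-H^*}\beta+\frac{H^*}\gamma=\beta\big(g+d(b)\big)+(\gamma-\beta)b.$$

Thus $e(z)\ge g+d(b)-C\varepsilon$ w.h.p., and (12) is asymptotically an equality. As $D(b\ell)=\Delta(\omega^b)-\Delta(\omega_{z^*})$, we conclude that $D(b\ell)/\ell\to d(b)$ for $0<b<m$.

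**Conclusion.** The function $D$ is nonnegative and nonincreasing. Together with (12), this extends the limit to $b=0$, and to $b\ge m$ with $d(b)=0$. Monotonicity of $D$ and continuity of $d$ make the convergence uniform over $b\ge0$. Since $d(b)>0$ for $b<m$, we have $M\ge b\ell$ w.h.p. for every such $b$. With (13), this gives $M/\ell\to m$. Replacing $m$ by $M/\ell$ and $\theta$ by $M/G$ in $d$ proves the stated formula. □

### B.2 Proof of Theorem 2

We first strengthen Lemma 4 from most targets to all targets, at the cost of a larger constant. Color the points of $\Pi^0$ independently and uniformly with three colors. Each color forms a Poisson process with $\lambda/3$ in place of $\lambda$, and with the same minimizer $\delta^*$. Apply Lemma 4 to each color, with $\gamma=\infty$ and a sufficiently small $\beta$. Put $\delta=\delta^*/\beta$.

Fix $R$. By Markov's inequality, w.h.p. for every color the unreachable part of the ball of radius $R+1$ has less than half the volume of the unit ball. For any two colors, every $y$ with $|y|\le R$ is then a sum of two points, one reachable in each. To see this, choose $y_1$ in the unit ball so that neither $y_1$ nor $y-y_1$ lies in the corresponding unreachable set.

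Each color also has a configuration with bounded $e$, bounded $A$ and $\bar w_\delta=0$. Deleting one point preserves these properties. If a point is deleted, use such a configuration for its color, and use the other two colors to reach the remaining target.

The resulting property of the point set does not refer to the coloring, and its bound on $e$ does not depend on $R$. By Lemma 1, the following therefore holds w.h.p. After deleting at most one point of $\Pi$, every $y$ within a given distance of $\xi$ admits a configuration with

$$y+A(z)\in[-2/n,0]^L,\qquad e(z)\le C,\qquad\bar w_\delta(z)=0.\tag{14}$$

Work on this event and on the high-probability events of Appendix A. Fix any agent $i$ and any permitted report. Keep $\bar p$ and the window as computed from the true menus. Let $\Delta'$ be the left side of (1) at $\bar p$ in the reported economy.

Assign $i$ its best reported option at the prices $P^\delta$. Relative to its true optimum at $\bar p$, this changes net demand by a bounded vector, so (14) completes the assignment to a feasible allocation. That allocation requires no make-whole payments at $P^\delta$. The revenue calculation in Lemma 2(c) is unaffected by one bounded trade, so $P^\delta$ supports it. Agent $i$ contributes $O(\tau)$ to reported rationed surplus at $\bar p$, so the allocation has $\Delta'\le C\ell$.

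The allocation that the mechanism chooses therefore has $\Delta'\le C\ell$ as well. By (1), its reported rationed surplus at $\bar p$ is at most $C\ell$. The other agents' options thus form a configuration with bounded $e$, and $X/n$ is within $c_1$ of $Q$ by (8). Make-whole payments are at most $b\ell$, and (2) gives $(p_N-p_F)\cdot X\ge0$. Lemma 2(a) now shows that both chosen price vectors are within $C\tau$ of $\bar p$.

Since $\bar p\ge0$, no trade gives $i$ a true payoff above $\hat u_i(\bar p)$ at the price $\bar p$. Its reimbursement is at most $b\ell$. Every report therefore yields at most

$$\hat u_i(\bar p)+C\tau+b\ell.$$

For the truthful report, the bound on rationed surplus applies to $i$'s true menu, so its payoff is at least $\hat u_i(\bar p)-C\ell-C\tau$. The difference is $O(\ell)$, uniformly over agents and reports. □
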